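\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,latexsym}
\usepackage[margin=1in]{geometry}

\newenvironment{proof}[1][Proof:]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\hfill$\Box$\end{trivlist}}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\RR}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\cF}{\mathcal{F}^o}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}
\title{The Price of the Optimal Step in an Interior-Point Algorithm for Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An interior-point algorithm proposed by Yang chooses the centering parameter and the step size together, so that each iteration reduces the duality gap as much as a neighborhood condition permits. Fixing the step size at one gives the older largest-step algorithm of McShane and Gonzaga. We ask what the additional freedom does to the asymptotic rate, and we find that it can destroy superlinear convergence. For every neighborhood radius $\theta\in(0,1)$, the joint selection converges only linearly on a problem with four variables, from an open set of initial points. For the implemented value $\theta=0.99$, its worst asymptotic ratio over all problems lies between $0.800$ and $0.803$. With unit steps and $\theta\le1/2$, the worst-case number of iterations on a fixed problem grows exactly like $\sqrt{\log(1/\epsilon)}$. In particular, the safeguard in Gonzaga's quadratic convergence theorem cannot simply be dropped. For $\theta\le0.1$, however, one centering step before the first iteration makes both algorithms quadratically convergent on every problem.
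\end{abstract}

\section{Introduction}

A primal-dual path-following algorithm must choose two numbers in each iteration, the centering parameter $\sigma$ and the step size $\alpha$ \cite{wright97}. Yang \cite{yang13} observed that a sufficient condition for staying in a Euclidean neighborhood of the central path is a quartic inequality in $\sigma$, and that the duality gap can be minimized over both numbers under this condition at negligible cost. His analysis compares one iteration with one short step and gives the bound $O(\sqrt n\log(1/\epsilon))$, which he regards as very conservative. The asymptotic rate is not discussed. Related work includes an algorithm that optimizes three parameters and is proved to converge Q-linearly \cite{santos19}, and the local analysis of greedy target-following methods under nondegeneracy assumptions \cite{nesterov24}.

If $\alpha=1$ is imposed, Yang's selection becomes the largest-step algorithm, which is known to converge superlinearly \cite{mcshane94,bg96}. Gonzaga \cite{gonzaga97} obtained Q-quadratic convergence by adding a safeguard, and showed that the usual techniques cannot give this rate for the original method. Higher orders are obtained with simplified Newton steps in \cite{gb97}. To our knowledge, the true rate of the original method has remained unknown. By contrast, the predictor-corrector algorithm of \cite{mty93}, which recenters after every predictor step, is quadratically convergent even on degenerate problems \cite{ygtz93,mehrotra93}.

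From any given point, the joint selection reduces the gap at least as much as the largest step does. One might therefore expect it to inherit superlinear convergence. In this paper, we show that it does not, and we determine the worst-case order of both algorithms. On a fixed problem, the joint selection may need $\Theta(\log(1/\epsilon))$ iterations to reach the gap $\epsilon$. The largest-step algorithm always needs $O(\sqrt{\log(1/\epsilon)})$ iterations, and this bound is attained, so its Q-order can be exactly one. We also show that, for small neighborhoods, the slow behavior requires an initial point in a thin layer along the boundary of the neighborhood, and we find the width of this layer to leading order. From all other initial points, both algorithms converge Q-quadratically with no safeguard.

We borrow three ideas. The splitting into large and small variables is taken from \cite{bg96}. The $O(\mu)$ estimate of the affine-scaling direction is from \cite{ygtz93,mehrotra93}. The link between quadratic convergence and closeness to the analytic center of the optimal face is from \cite{bg96,gonzaga97}. We prove the versions that we need.

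Section 2 states the problem and the two algorithms. Section 3 proves the upper bounds. Section 4 constructs problems that attain them. Section 5 gives the conclusions and the cases left open.

\section{Problem Descriptions}

We study the primal-dual pair
\begin{equation}
\min\{c^{\T}x:\ Ax=b,\ x\ge0\},\qquad
\max\{b^{\T}y:\ A^{\T}y+s=c,\ s\ge0\},
\label{LP}
\end{equation}
with $A\in\RR^{m\times n}$. Products, quotients and powers of vectors are taken componentwise, $e$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm. An index $k$ marks the $k$th iterate, and a superscript $+$ marks the next one. For a feasible point with $(x,s)>0$, let $\mu=x^{\T}s/n$ and $w=xs/\mu$. For $\theta\in(0,1)$, the neighborhood $\cF(\theta)$ consists of all such points with $\|w-e\|\le\theta$.

\medskip\noindent{\bf Assumptions:}
\begin{itemize}
\item[1.] The rows of $A$ are linearly independent.
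\item[2.] An initial point in $\cF(\theta)$ is given.
\end{itemize}

The next iterate is $(x,y,s)-\alpha(\dot x,\dot y,\dot s)$, where
\begin{equation}
A\dot x=0,\qquad A^{\T}\dot y+\dot s=0,\qquad s\dot x+x\dot s=xs-\sigma\mu e.
\label{newton}
\end{equation}
As in \cite{yang13}, write $\dot x\dot s=p-\sigma q+\sigma^2r$, with $p,q,r$ independent of $\sigma$. Put
\[
D(\sigma)=\frac{p-\sigma q+\sigma^2r}{\sigma\mu},\qquad
\lambda=\alpha\sigma,\qquad \tau=\alpha(1-\sigma),\qquad \gamma=1-\tau .
\]
Expanding $x^+s^+$ gives
\begin{equation}
\mu^+=\gamma\mu,\qquad
\gamma(w^+-e)=(1-\alpha)(w-e)+\alpha\lambda D(\sigma).
\label{update}
\end{equation}
Hence the whole step lies in $\cF(\theta)$ if
\begin{equation}
\alpha\|D(\sigma)\|\le\theta,\qquad 0<\alpha\le1,\qquad 0<\sigma\le1.
\label{cond}
\end{equation}
This is the quartic condition of \cite{yang13}. If $p=0$, the choice $\sigma=0$, $\alpha=1$ solves (\ref{LP}), and both algorithms below take it and stop. All statements about rates refer to infinite runs, in which $p\ne0$.

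\begin{algorithm}[joint selection \cite{yang13}]\label{J}
Let $0<\theta<1$. In each iteration, use a pair $(\alpha,\sigma)$ that maximizes $\tau$ subject to (\ref{cond}).
\end{algorithm}

\begin{algorithm}[largest step \cite{mcshane94,gonzaga97}]\label{L}
Let $0<\theta\le1/2$. In each iteration, use $\alpha=1$ and the smallest root $\sigma\in(0,1)$ of $\|D(\sigma)\|=\theta$.
\end{algorithm}

Our results for Algorithm \ref{L} hold for any choice of the root in $(0,1)$, so they do not depend on this convention.

If $v^{\T}v'=0$, the positive and negative parts of $vv'$ have the same $1$-norm, which is at most $\|v\|\|v'\|/2$. Therefore
\begin{equation}
\|vv'\|\le\|v\|\|v'\|/\sqrt2\le\|v+v'\|^2/\sqrt8 .
\label{orth}
\end{equation}
Applied to (\ref{newton}), this gives the standard bound \cite[Chapter 5]{wright97}
\begin{equation}
\sigma\|D(\sigma)\|\le\frac{\theta^2+n(1-\sigma)^2}{\sqrt8\,(1-\theta)}.
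\label{standard}
\end{equation}
For $\theta\le1/2$ we get $\|D(1)\|\le\theta/\sqrt8$. Since $\|D(\sigma)\|\to\infty$ as $\sigma\to0$, Algorithm \ref{L} is well defined, and (\ref{standard}) keeps all roots away from $1$. For Algorithm \ref{J}, (\ref{standard}) shows that $\sigma=1/2$ is admissible with a fixed $\alpha>0$. Thus both algorithms satisfy $\gamma_k\le\bar\gamma<1$, where $\bar\gamma$ depends only on $n$ and $\theta$.

\section{Convergence Rates for Linear Programming}

Fix a strictly complementary solution $(x^*,y^*,s^*)$. Let $B$ and $N$ be the supports of $x^*$ and $s^*$. The large and small variables are
\[
u=(x_B,s_N),\qquad z=(s_B,x_N),
\]
so that $uz=\mu w$, $u^*>0$ and $z^*=0$. Let $\cV$ be the space of pairs $(\Delta u,\Delta z)$ with $A\Delta x=0$ and $\Delta s\in{\rm range}\,A^{\T}$. Let $\cL$ be the space of their second components, and fix a linear map $M:\cL\to\RR^n$ with $(M\Delta z,\Delta z)\in\cV$ for all $\Delta z\in\cL$. Constants in $O(\cdot)$ may depend on the problem, on $\theta$ and on an upper bound for $\mu$. They do not depend on the point or on $\sigma$.

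\begin{lemma}\label{structure}
We have $\cV=\{(M\Delta z+\ell,\Delta z):\Delta z\in\cL,\ \ell\in\cL^\perp\}$. On $\cF(\theta)$ we have $z\in\cL$, $z=O(\mu)$ and $u^{-1}=O(1)$.
\end{lemma}
\begin{proof}
The space $\cV$ has dimension $n$, and $\Delta u^{\T}\Delta z=0$ on it. If $(\ell,0)\in\cV$, adding this pair to $(M\Delta z,\Delta z)$ shows that $\ell\in\cL^\perp$. These vectors $\ell$ form a space of dimension $n-\dim\cL$, which must be $\cL^\perp$. For a feasible point, $(u-u^*,z)\in\cV$. Hence $z\in\cL$ and $(u^*)^{\T}z=n\mu$, so $z=O(\mu)$. Finally, $u^{-1}=z/(\mu w)$.
\end{proof}

The spaces $E=(u/w)\cL$ and $F=u^{-1}\cL^\perp$ are orthogonal complements for the inner product $\langle v,v'\rangle_w=\sum_iw_iv_iv'_i$, and $e\in E$. Let $\Pi$ be the orthogonal projection onto $E$ for this inner product. Define
\begin{equation}
f=w^{-1}-e,\quad \eta=\Pi f,\quad \xi=f-\eta,\quad d=w\xi,\quad
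\pi=w\,\Pi\big(u^{-1}M(w/u)\big).
\label{defs}
\end{equation}
These vectors are smooth functions of $(u,w)$ alone, and they are bounded on $\cF(\theta)$. They satisfy
\begin{equation}
e-w=d+w\eta,\qquad d^{\T}\eta=0,\qquad
\|\xi\|_w^2+\|\eta\|_w^2=\|f\|_w^2\le\frac{\theta^2}{1-\theta}.
\label{basic}
\end{equation}
We write the direction (\ref{newton}) in relative terms as $h(\sigma)=-\dot u/u$ and $g(\sigma)=-\dot z/z$. Both are affine in $\sigma$, and
\begin{equation}
h(\sigma)+g(\sigma)=\sigma f-(1-\sigma)e,\quad
\langle h(\sigma),g(\sigma)\rangle_w=0,\quad
\sigma D(\sigma)=wh(\sigma)g(\sigma).
\label{hg}
\end{equation}

\begin{lemma}\label{expansion}
On $\cF(\theta)$, for $0<\sigma\le1$, there is a vector $\beta=O(\mu)$ such that
\begin{equation}
h(\sigma)=\sigma\xi+\beta,\qquad g(\sigma)=-(1-\sigma)e+\sigma\eta-\beta .
\label{split}
\end{equation}
Moreover, $p=\mu^2(\pi+O(\mu))$ and
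\begin{equation}
D(\sigma)=\frac{\mu}{\sigma}\big(\pi+O(\mu)\big)-(1-\sigma)d+\sigma d\eta+O(\mu).
\label{D}
\end{equation}
\end{lemma}
\begin{proof}
Put $\beta(\sigma)=\Pi h(\sigma)$ for $0\le\sigma\le1$. Since $g(\sigma)$ and $e$ lie in $E$, projecting the first relation of (\ref{hg}) onto $F$ gives (\ref{split}). By Lemma \ref{structure}, $uh(\sigma)-M(zg(\sigma))\in\cL^\perp$, so
\[
\beta(\sigma)=\mu\,\Pi\big(u^{-1}M(wg(\sigma)/u)\big).
\]
The orthogonality in (\ref{hg}) gives $g(\sigma)=O(1)$, and hence $\beta(\sigma)=O(\mu)$. Then $g(0)=-e+O(\mu)$ and $w\beta(0)=-\mu\pi+O(\mu^2)$, so $p/\mu=w\beta(0)g(0)=\mu\pi+O(\mu^2)$. By (\ref{split}),
\[
wh(\sigma)g(\sigma)+\sigma(1-\sigma)d-\sigma^2d\eta
\]
is a quadratic polynomial in $\sigma$ with coefficients $O(\mu)$ and constant term $p/\mu$. Dividing by $\sigma$ gives (\ref{D}).
\end{proof}

Let $\delta$ be the Euclidean distance from $e$ to $u\cL$. Since $w\in u\cL$, we have $\delta\le\|w-e\|\le\theta$. On the optimal face, $\delta$ is the Newton decrement of $-\sum_i\log u_i$, so it measures closeness to the analytic center. Put
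\begin{equation}
\kappa=\sqrt{\frac{2(1-\theta^2)}{2-\theta^2}} .
\label{kappa}
\end{equation}

\begin{lemma}\label{cassels}
On $\cF(\theta)$ we have $\kappa\|d\|\le\delta$. If a run of either algorithm satisfies $\limsup_k\delta_k<\kappa\theta$, then $\mu_{k+1}=O(\mu_k^2)$.
\end{lemma}
\begin{proof}
The vector $\xi$ is orthogonal to $u\cL$, which contains $e-d=w(e+\eta)$. Hence $\xi^{\T}d=\xi^{\T}e\le\delta\|\xi\|$. Let $l_1$ and $l_2$ be the smallest and largest entries of $w$. As in the usual proof of the Kantorovich inequality, $\sum_i(w_i-l_1)(l_2-w_i)\xi_i^2\ge0$ gives
\[
(l_1+l_2)\,\xi^{\T}d\ge\|d\|^2+l_1l_2\|\xi\|^2\ge2\sqrt{l_1l_2}\,\|d\|\|\xi\|.
\]
The distance from $(1,1)$ to the line spanned by $(l_1,l_2)$ is at most $\theta$. This means that $t:=2l_1l_2/(l_1^2+l_2^2)\ge1-\theta^2$. Thus $4l_1l_2/(l_1+l_2)^2=2t/(1+t)\ge\kappa^2$, which proves the first statement.

Under the hypothesis of the second statement, $\|d\|\le\theta'<\theta$ for all large $k$. For a large constant $C$, (\ref{D}) gives $\|D(C\mu)\|\le\theta'+O(1/C)+O(C\mu)\le\theta$ for large $k$. So Algorithm \ref{J} has $\gamma\le C\mu$. For Algorithm \ref{L}, (\ref{orth}) and (\ref{basic}) give $\|d\eta\|\le\theta/\sqrt8$. Then $\theta=\|D(\sigma)\|\le\max\{\theta',\theta/\sqrt8\}+O(\mu/\sigma)$, so $\sigma=O(\mu)$.
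\end{proof}

\begin{theorem}\label{upperJ}
Every run of Algorithm \ref{J} satisfies $\limsup_k\mu_{k+1}/\mu_k\le1-\kappa$. If the primal and dual solutions are unique, both algorithms converge Q-quadratically.
\end{theorem}
\begin{proof}
By (\ref{D}) and Lemma \ref{cassels}, $\|D(\sqrt\mu)\|\le\theta/\kappa+O(\sqrt\mu)$. The choice $\sigma=\sqrt\mu$ therefore allows $\tau\ge\kappa-O(\sqrt\mu)$. If the solution is unique, then $\cL^\perp=\{0\}$ and $\delta=0$.
\end{proof}

We now turn to unit steps. They contract $\eta$ even when $\sigma$ is small, and this limits how long the convergence can stay slow.

\begin{lemma}\label{full}
A step of Algorithm \ref{L} satisfies
\[
w^+=w+w\eta+O(\sigma+\mu/\sigma),\qquad
\eta^+=-\Pi^+(d\eta/w^+)+O(\mu/\sigma).
\]
\end{lemma}
\begin{proof}
By (\ref{split}), $u^+=u(e+\sigma\xi+\beta)$ and $w^+=w(e+\sigma\xi+\beta)(e+\eta-\beta/\sigma)$. This gives the first relation. The vector $\xi'=(1-\sigma)u\xi/u^+$ lies in $F^+$. Since $w(e+\xi+\eta)=e$,
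\[
w^+(e+\xi')=w(e+\xi+\beta)(e+\eta-\beta/\sigma)=e+d\eta+O(\mu/\sigma).
\]
Hence $f^+=\xi'-d\eta/w^++O(\mu/\sigma)$. Now apply $\Pi^+$.
\end{proof}

\begin{theorem}\label{upperL}
For every run of Algorithm \ref{L} there is $c_1>0$ such that $\mu_k\le\exp(-c_1k^2)$ for all large $k$.
\end{theorem}
\begin{proof}
Call a step fast if $\sigma\le\mu^{1/3}$, and slow otherwise. In a slow step, $\mu/\sigma\le\mu^{1/3}\sigma$. By (\ref{basic}) and (\ref{D}),
\[
\theta=\|D(\sigma)\|\le(1-\sigma)\theta+O(\|\eta\|_w)+O(\mu^{1/3}\sigma).
\]
So $\sigma=O(\|\eta\|_w)$ once $\mu$ is small. Lemma \ref{full}, (\ref{orth}) and (\ref{basic}) then give, for small $\mu$,
\[
\|\eta^+\|_{w^+}\le\frac{\|d\eta\|}{\sqrt{1-\theta}}+O(\mu^{1/3}\sigma)
\le\left(\frac{\theta}{\sqrt2(1-\theta)}+O(\mu^{1/3})\right)\|\eta\|_w
\le\frac34\|\eta\|_w .
\]
Discard finitely many steps, so that these estimates hold and $\log(1/\mu)\ge1$. The $j$th step in a block of consecutive slow steps has $\sigma=O((3/4)^j)$, and also $\sigma\le\bar\gamma$. A block of length $l$ therefore adds at least $c_2l^2$ to $\log(1/\mu)$, for some $c_2>0$. A fast step multiplies $\log(1/\mu)$ by at least $4/3$.

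Suppose that $J$ of the first $k$ steps are fast. For $0\le i\le J$, let $l_i\ge0$ be the length of the block that is followed by exactly $i$ of these fast steps. Since $\sum_i(3/4)^i\le4$, the Cauchy--Schwarz inequality gives
\[
\log\frac1{\mu_k}\ge\Big(\frac43\Big)^J+c_2\sum_{i=0}^J\Big(\frac43\Big)^il_i^2
\ge\Big(\frac43\Big)^J+\frac{c_2}4(k-J)^2 .
\]
Either $J\ge k/2$ or $k-J\ge k/2$, and the theorem follows.
\end{proof}

Next we study the role of the initial point. The quantity $\|w-e\|$ is of no use here, because Algorithm \ref{L} makes it equal to $\theta$ after one step. We follow $\delta$ instead, together with
\[
\chi=\min\{\|\hat u/u-e\|:\ \hat u\in u^*+\cL^\perp\}.
\]
The choice $\hat u=u-Mz$ shows that $\chi=O(\mu)$. The next lemma controls a step by a condition on its end point, with constants that do not depend on the problem.

\begin{lemma}\label{backward}
Let $\theta\le0.1$. If a step of either algorithm ends at a point with $\chi^+\le\theta/50$, then
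\begin{equation}
\chi\le\chi^++2.004\,\theta\lambda,\qquad
\delta^+\le(1-\lambda)\delta+\tfrac23\theta\lambda .
\label{rec}
\end{equation}
\end{lemma}
\begin{proof}
Write $h=\alpha h(\sigma)$ and $g=\alpha g(\sigma)$. Then $u^+=u(e+h)$, $z^+=z(e+g)$ and $h+g=\lambda f-\tau e$. The first inequality in (\ref{cond}) becomes
\begin{equation}
\|whg\|\le\theta\lambda .
\label{cond2}
\end{equation}
Let $\hat u$ attain $\chi^+$. Put $a=\hat u/u^+-e$ and $\omega=h-\lambda f=-\tau e-g$. The pair
\[
\gamma(u-\hat u,z)-(u^+-\hat u,z^+)=\big(u\,[\tau a(e+h)-\gamma h],\ z\omega\big)
\]
lies in $\cV$, so its components are orthogonal:
\[
\gamma\langle h,\omega\rangle_w=\tau\,a^{\T}\big(w\omega(e+h)\big).
\]
We have $\omega(e+h)=\gamma\omega-\tau\lambda f-hg$. Using $\|wf\|\le\theta$, (\ref{cond2}) and $\lambda\le\gamma$, we obtain $\langle h,\omega\rangle_w\le(\theta/50)(1.1\|\omega\|+2\theta)$. Therefore
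\[
0.9(\|h\|^2+\|\omega\|^2)\le\lambda^2\|f\|_w^2+2\langle h,\omega\rangle_w
\le\frac{\lambda^2\theta^2}{0.9}+0.044\,\theta\|\omega\|+0.08\,\theta^2 .
\]
Since $\lambda\le1$, this implies $\|\omega\|\le1.2\theta$, and then
\begin{equation}
\|h\|^2\le(1.24\lambda^2+0.15)\theta^2\le(1.2\theta)^2 .
\label{hbound}
\end{equation}
We show that $\|h\|\le2\theta\lambda$ by considering three cases.

Case 1: $\lambda\ge1/4$. The bound follows from (\ref{hbound}), since $0.15\le2.4\lambda^2$.

Case 2: $\tau\ge3/4$. All entries of $g=-\tau e-\omega$ have modulus at least $0.63$. So (\ref{cond2}) gives $\|h\|\le\theta\lambda/(0.9\cdot0.63)<2\theta\lambda$.

Case 3: $\lambda<1/4$ and $\tau<3/4$. Here $\alpha=\lambda+\tau<1$, so the step belongs to Algorithm \ref{J}. Increase $\lambda$ by a small $t>0$ and keep $\tau$ fixed. This adds $th(1)$ to $h$ and $tg(1)$ to $g$. We have $\|g\|_\infty\le0.87$, $\|h\|_\infty\le0.12$ and $\|h(1)\|_w^2+\|g(1)\|_w^2=\|f\|_w^2$. The left side of (\ref{cond2}) thus grows by at most
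\[
t\,\theta\sqrt{1.1/0.9}\,\sqrt{0.87^2+0.12^2}+O(t^2)<0.98\,t\theta ,
\]
while the right side grows by $t\theta$. The inequality becomes strict, and we can then increase $\alpha$ with $\sigma$ fixed. This contradicts the maximality of $\tau$, so Case 3 does not occur.

The first relation in (\ref{rec}) now follows from $\hat u/u-e=a+h+ah$. For the second, choose $\zeta$ with $\|\zeta\|=\delta$ and $e-\zeta\in u\cL$. The vector $\lambda e-wh=\alpha w+wg$ also lies in $u\cL$. Hence so does $\ell=e-(1-\lambda)\zeta-wh$, and $(e+h)\ell\in u^+\cL$. From
\[
e-(e+h)\ell=(1-\lambda)\zeta+h\big[(w-e)+(1-\lambda)\zeta+wh\big]
\]
we get $\delta^+\le(1-\lambda)\delta+2\theta\lambda\cdot3.32\,\theta$. Finally, $6.64\,\theta<2/3$.
\end{proof}

\begin{theorem}\label{centered}
Let $\theta\le0.1$ and $\|w^0-e\|<\kappa\theta$. Then both algorithms satisfy $\mu_{k+1}=O(\mu_k^2)$.
\end{theorem}
\begin{proof}
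Here $\kappa>0.997$. If $\chi_k\le\theta/50$ for all $k$, then (\ref{rec}) gives $\delta_k\le\max\{\delta_0,2\theta/3\}<\kappa\theta$ for all $k$. Otherwise, since $\chi_k\to0$, there is a last index $j$ with $\chi_j>\theta/50$. Lemma \ref{backward} applies to all steps $k\ge j$. Summing its first relation gives $\sum_{k\ge j}\lambda_k>0.0099$. Its second relation and $\delta_j\le\theta$ then give
\[
\limsup_k\delta_k\le\frac{2\theta}3+\frac\theta3\exp(-0.0099)<0.997\,\theta .
\]
In both cases, Lemma \ref{cassels} applies.
\end{proof}

\begin{remark}
For $\theta\le0.1$, one step with $\alpha=\sigma=1$ takes any point of $\cF(\theta)$ to a point with $\|w-e\|\le\theta/\sqrt8$. Thus one additional linear system, solved at the start, secures quadratic convergence.
\end{remark}

\section{Worst-case problems}

Call $(\bar u,\bar w)$ a \emph{limit pair} if
\[
0<\bar u\in u^*+\cL^\perp,\qquad \bar w\in\bar u\cL,\qquad
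e^{\T}\bar w=n,\qquad \|\bar w-e\|\le\theta .
\]
For small $t>0$, the point $z=t\bar w/\bar u$, $u=\bar u+Mz$ is strictly feasible, and its triple $(u,w,\mu)$ tends to $(\bar u,\bar w,0)$ as $t\to0$. We say that a point is \emph{near} the limit pair if these triples are close. If $\|\bar w-e\|<\theta$, the strictly feasible points near the limit pair form a nonempty subset of $\cF(\theta)$ that is open in the primal-dual feasible set. The vectors (\ref{defs}) are defined at limit pairs, and the following lemma lets us prescribe them.

\begin{lemma}\label{realize}
Let $n\ge3$, $e^{\T}\bar w=n$ and $\|\bar w-e\|\le\theta$. Let $\nu\ne0$ satisfy $\nu_n=0$ and $\nu^{\T}\bar w=0$, and let $e^{\T}\hat\pi=\nu^{\T}\hat\pi=0$. There is a problem with $n$ variables for which $\cL^\perp$ is spanned by $\nu$, the pair $(e,\bar w)$ is a limit pair, and $\pi=\hat\pi$ at this pair.
\end{lemma}
\begin{proof}
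Let $B=\{1,\dots,n-1\}$, and let $H$ be an $(n-2)\times(n-1)$ matrix whose null space is spanned by $\nu_B$. With the vector $K=\hat\pi_B/(\bar w_n\bar w_B)$, consider
\[
\min\ x_n\quad\mbox{subject to}\quad H(x_B-x_nK)=He,\quad x\ge0 .
\]
The dual equations say that $\nu_B^{\T}s_B=0$ and $s_n=1-K^{\T}s_B$. The solution $x=(e,0)$, $s=(0,1)$ is strictly complementary. So $u^*=e$, $\cL=\nu^\perp$, and we may take $Mz=(z_nK,-K^{\T}z_B)$. Then $M\bar w=\hat\pi/\bar w\in E$, which gives $\pi=\hat\pi$.
\end{proof}

\subsection{The joint selection}

If $\alpha$ stays away from $1$ and $\sigma=O(\mu)$, then neither $u$ nor $w$ moves appreciably. A choice of this kind that is optimal once can therefore remain optimal forever. We say that Algorithm \ref{J} is \emph{trapped with ratio $\rho\in(0,1)$} at a limit pair if $\|\bar w-e\|<\theta$ and the following holds. For every open interval containing $\rho$, every run that starts sufficiently near the pair is infinite, and all its ratios $\mu_{k+1}/\mu_k$ lie in that interval. At a limit pair, put
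\[
R=\min_{t\ge0}\|t\pi-d\|,\qquad
\Gamma=\max_{0\le\sigma\le1}\frac{(1-\sigma)\,\theta}{\max\{\theta,\|(1-\sigma)d-\sigma d\eta\|\}} .
\]
If $\|d\|>\theta$, then $\theta/\|d\|\le\Gamma<1$.

\begin{lemma}\label{trap}
If $\|\bar w-e\|<\theta$ and $\Gamma<\theta/R<1$, then Algorithm \ref{J} is trapped at $(\bar u,\bar w)$ with ratio $1-\theta/R$.
\end{lemma}
\begin{proof}
The hypotheses give $\theta<R<\|d\|$. So $\pi\ne0$, the minimum $R$ is attained at some $t^*>0$, and $p\ne0$ near the pair. For a given $\sigma$, the best admissible value of $\tau$ is $(1-\sigma)\theta/\max\{\theta,\|D(\sigma)\|\}$.

Consider any sequence of points tending to the pair. By (\ref{D}), the choice $\sigma=\mu/t^*$ gives $\tau\to\theta/R$. For the optimal choices, pass to a subsequence on which $\sigma$ converges and $\mu/\sigma\to t\in[0,\infty]$. By (\ref{D}), the limit of $\tau$ is at most $\Gamma$ if $t=0$, and it is $0$ if $t=\infty$. Both contradict optimality. For $0<t<\infty$, the limit is $\theta/\|t\pi-d\|\le\theta/R$. It follows that $\gamma\to1-\theta/R$, and that $\sigma=O(\mu)$ near the pair.

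Fix a neighborhood of the pair in which $\sigma=O(\mu)$ and $\gamma$ lies in a prescribed compact interval around $1-\theta/R$, contained in $(0,1)$. There, (\ref{split}) and (\ref{update}) give
\[
u^+-u=\alpha u(\sigma\xi+\beta)=O(\mu),\qquad
w^+-w=\frac{\lambda}{\gamma}\big(\alpha D(\sigma)-(w-e)\big)=O(\mu).
\]
Since $\mu_k$ decreases geometrically, the total displacement of $(u,w)$ while the run stays in the neighborhood is $O(\mu_0)$. A run that starts sufficiently near the pair therefore never leaves it.
\end{proof}

\begin{lemma}\label{tune}
Let $\bar w$ and $\nu$ be as in Lemma \ref{realize}, with $\nu_{n-1}=0$. They determine $d$, $\eta$ and $\Gamma$ through
\begin{equation}
\xi=\frac{\nu^{\T}(e-\bar w)}{\|\nu\|_{\bar w}^2}\,\nu .
\label{xi}
\end{equation}
If $\|\bar w-e\|<\theta<\|d\|$, then for every $\rho\in(0,1-\Gamma)$ there is a problem on which Algorithm \ref{J} is trapped at $(e,\bar w)$ with ratio $\rho$.
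\end{lemma}
\begin{proof}
For $t\ge0$, take $\hat\pi=-\bar w\eta+t(0,\dots,0,1,-1)$. Lemma \ref{realize} applies, because $\langle\nu,\eta\rangle_{\bar w}=0$ and $\langle e,\eta\rangle_{\bar w}=\langle e,f\rangle_{\bar w}=0$. At $t=0$ we have $\hat\pi-d=\bar w-e$, so $R<\theta<\|d\|$ and $\hat\pi^{\T}d>0$. The last product does not depend on $t$. Hence $R^2=\|d\|^2-(\hat\pi^{\T}d)^2/\|\hat\pi\|^2$ is continuous in $t$ and tends to $\|d\|^2$ as $t\to\infty$. Since $\theta<\theta/(1-\rho)<\theta/\Gamma\le\|d\|$, some $t$ gives $R=\theta/(1-\rho)$. Now apply Lemma \ref{trap}.
\end{proof}

\begin{theorem}\label{lowerJ}
Let $0<\theta<1$.
\begin{itemize}
\item[(a)] Algorithm \ref{J} is trapped at some limit pair of the problem
\begin{equation}
\min\ x_3+3x_4\quad\mbox{subject to}\quad x_1+x_2+x_3+x_4=2,\quad x\ge0 .
\label{simplex}
\end{equation}
In particular, $\log(1/\mu_k)=\Theta(k)$ for a nonempty open set of initial points.
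\item[(b)] If $0<\rho<1-2\sqrt{(1-\theta)/(2-\theta)}$, there is a problem on which it is trapped with ratio $\rho$.
\item[(c)] If $\theta_1>\theta/\sqrt{1+\theta^2/2}$, there is a problem on which it is trapped at a limit pair with $\|\bar w-e\|<\theta_1$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Here $u=(x_1,x_2,s_3,s_4)$ and $\cL=\{z:z_1=z_2\}$, and we take
\[
Mz=\big(-\tfrac12(z_3+z_4),\,-\tfrac12(z_3+z_4),\,z_1,\,z_1\big).
\]
For $0<a<1$ and $l=2/(2+a^2)$, let
\[
\bar u=(1+a,\,1-a,\,1,\,3),\qquad \bar w=\big(l(1+a),\,l(1-a),\,2-l,\,2-l\big).
\]
The projection $\Pi$ replaces the first two entries of a vector by their mean with weights $(1\pm a)/2$. This gives
\[
d=(-a,a,0,0),\qquad \pi=\frac{l(2-l)}3\big(-2(1+a),\,-2(1-a),\,3,\,1\big).
\]
Since $\pi^{\T}d>0$, we find
\[
\|\bar w-e\|^2=\frac{4a^2}{2+a^2}\ <\ R^2=\frac{18a^2}{9+4a^2}\ <\ \|d\|^2=2a^2 .
\]
On $(0,1)$, $R^2$ increases from $0$ to $18/13$, so $R=\theta$ for some $a_0\in(0,1)$. At $a_0$ we have $\|\bar w-e\|<\theta$ and $\Gamma<1$. By continuity, Lemma \ref{trap} applies for $a$ slightly larger than $a_0$.

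For (b) and (c), we prescribe the first two entries of $\bar w$ and $\nu$. We append $L$ entries with
\[
\bar w_i=1+\frac{2-\bar w_1-\bar w_2}{L},\qquad
\nu_i=-\frac{\bar w_1\nu_1+\bar w_2\nu_2}{L\bar w_i},
\]
and then two entries with $\bar w_i=1$ and $\nu_i=0$. This ensures $e^{\T}\bar w=n$ and $\nu^{\T}\bar w=0$. As $L\to\infty$, the appended parts of $\bar w-e$ and $\nu$ tend to zero in norm. By (\ref{xi}), the numbers $\|\bar w-e\|$, $\|d\|$ and $d^{\T}(d\eta)$ then tend to the values computed from the first two entries alone. We compute these limits and take $L$ large.

(b) Take $\theta'<\theta$ close to $\theta$, and put $l=1-\theta'$. The entries $\bar w=(l,1)$ and $\nu=(1,\sqrt l)$ give $\|\bar w-e\|=\theta'$ and
\[
d=\frac{\theta'}2\big(1,\,1/\sqrt l\big),\qquad \eta=\frac{\theta'}{2l}\big(1,\,-\sqrt l\big).
\]
As $\theta'\to\theta$, we have $\theta/\|d\|\to2\sqrt{(1-\theta)/(2-\theta)}<1-\rho$. Also $d^{\T}(d\eta)<0$, so $\|(1-\sigma)d-\sigma d\eta\|\ge(1-\sigma)\|d\|$ and $\Gamma=\theta/\|d\|$. Lemma \ref{tune} applies.

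(c) The entries $\bar w=(1+a,1-a)/(1+a^2)$ and $\nu=(a-1,a+1)$ give $d=(-a,a)$ and $\|\bar w-e\|^2=2a^2/(1+a^2)$. Take $2a^2$ slightly larger than $\theta^2$ and apply Lemma \ref{tune}.
\end{proof}

\begin{remark}
Let $\rho^*(\theta)$ be the supremum of $\limsup_k\mu_{k+1}/\mu_k$ over all problems and all runs of Algorithm \ref{J}. Theorems \ref{upperJ} and \ref{lowerJ} give $\rho^*(\theta)>0$ and
\[
1-2\sqrt{\frac{1-\theta}{2-\theta}}\ \le\ \rho^*(\theta)\ \le\ 1-\sqrt{\frac{2(1-\theta^2)}{2-\theta^2}} .
\]
Thus $1-\rho^*(\theta)\sim2\sqrt{1-\theta}$ as $\theta\to1$. For the value implemented in \cite{yang13}, we get $0.800<\rho^*(0.99)<0.803$.
\end{remark}

\begin{remark}
The radius $\kappa\theta$ in Theorem \ref{centered} and the radius $\theta/\sqrt{1+\theta^2/2}$ in part (c) both equal $\theta-\theta^3/4+O(\theta^5)$. So the layer of initial points from which Algorithm \ref{J} can be slow has width $\theta^3/4+O(\theta^5)$.
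\end{remark}

\subsection{The largest step}

By Theorem \ref{upperL}, unit steps cannot be trapped in this way. They can, however, stay close to a limit pair on the boundary of the neighborhood, where each step needs an amount of centering proportional to $\|\eta\|$.

\begin{theorem}\label{lowerL}
For every $\theta\in(0,1/2]$ there is a problem with four variables, and a nonempty open set of initial points, for which Algorithm \ref{L} satisfies
\[
\log(1/\sigma_k)=\Theta(k),\qquad \log(1/\mu_k)=\Theta(k^2).
\]
In particular, $\log\mu_{k+1}/\log\mu_k\to1$.
\end{theorem}
\begin{proof}
Let $a=\theta/\sqrt{14}$. Apply Lemma \ref{realize} with
\[
\bar w=e+a(1,2,-3,0),\qquad \nu=\bar w^{-1}-e,\qquad
\hat\pi=(\bar w_1,\bar w_2,\bar w_3,-3).
\]
Bars denote values at the limit pair $(e,\bar w)$. We have $\bar\xi=\nu$, $\bar\eta=0$, $\bar d=e-\bar w$, $\|\bar d\|=\theta$ and $\bar\pi^{\T}\bar d=-\theta^2$.

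Let $v=(-5,4,1,0)$. Since $e^{\T}v=\bar w^{\T}v=0$, the vectors $v$, $(1,1,1,0)$ and $(0,0,0,1)$ form a $\bar w$-orthogonal basis of $\bar E$. The map $v'\mapsto-\bar\Pi(\nu v')$ is self-adjoint on $\bar E$ and annihilates the last two basis vectors. Hence
\begin{equation}
-\bar\Pi(\nu v)=\varrho v,\qquad
\varrho=-\frac{\sum_i\bar d_iv_i^2}{\sum_i\bar w_iv_i^2}=\frac{9a}{7+9a}\in(0,1).
\label{eigen}
\end{equation}
Put $\phi=\langle\eta,v\rangle_{\bar w}/\|v\|_{\bar w}^2$. Let $\cK$ be the set of points of $\cF(\theta)$ with
\begin{equation}
\|\eta-\phi v\|<\phi,\qquad \mu<\phi^3,\qquad \theta-\|w-e\|<\phi^2 .
\label{region}
\end{equation}
In Claims 1--3, the estimates hold as the point tends to the limit pair within $\cK$. Then $\phi\to0$, $\eta=O(\phi)$, and $p\ne0$ because $\bar\pi\ne0$.

\medskip
Claim 1: \emph{$G=\|d\|-\theta$ lies between two positive multiples of $\phi$.}
By (\ref{basic}), $d^{\T}(w\eta)=-\sum_id_i^2\eta_i+O(\phi^2)$. Squaring $e-w=d+w\eta$ and using (\ref{region}) gives
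\[
\|d\|^2=\theta^2+2\sum_i\bar d_i^2\eta_i+o(\phi).
\]
We have $\sum_i\bar d_i^2v_i=20a^2$ and $\|\bar d^{\,2}\|=\sqrt{98}\,a^2$. So the last sum lies between $10a^2\phi$ and $30a^2\phi$.

\medskip
Claim 2: \emph{every root $\sigma\in(0,1)$ of $\|D(\sigma)\|=\theta$ equals $(1+o(1))G/\theta$.}
Since $d^{\T}(\pi+O(\mu))<0$, (\ref{D}) gives
\[
\theta\ge-d^{\T}D(\sigma)/\|d\|\ge(1-\sigma)(\theta+G)-O(\sigma\phi+\phi^3).
\]
Thus $\sigma\ge(1-o(1))G/\theta$, and consequently $\mu/\sigma=O(\phi^2)$. Now (\ref{D}) gives
\[
\theta\le(1-\sigma)(\theta+G)+O(\sigma\phi+\phi^2),
\]
which is the matching upper bound.

\medskip
Claim 3: \emph{the next point lies in $\cK$, the pair $(u,w)$ moves by $O(\phi)$, and $\phi^+=(\varrho+o(1))\phi$.}
We have $\sigma=O(\phi)$ and $\mu/\sigma=O(\phi^2)$. The bound on the movement follows from (\ref{split}) and Lemma \ref{full}. Moreover, $d/w^+\to\nu$, $\Pi^+\to\bar\Pi$, and $\eta=\Pi\eta=\bar\Pi\eta+o(\phi)$. Lemma \ref{full} and (\ref{eigen}) give
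\[
\eta^+=-\bar\Pi(\nu\,\bar\Pi\eta)+o(\phi)=\varrho\phi v+o(\phi).
\]
This proves the formula for $\phi^+$ and the first inequality of (\ref{region}) at the next point. The other two hold because $\mu^+=O(\phi^4)$ and $\|w^+-e\|=\theta$.

\medskip
Claim 4: \emph{$\cK$ contains nonempty open sets arbitrarily near the limit pair.}
For small $t>0$ and $\psi\in[-2,0]$, let $u=e+t\psi\nu$ and $w=u\bar w(e-tv)$. Then $u\in e+\cL^\perp$, $w\in u\cL$ and $e^{\T}w=4$. We have $\nu/u\in F$ and
\[
f-\nu/u=t(v+\nu v-\psi\nu)+O(t^2).
\]
Therefore, uniformly in $\psi$,
\[
\eta=t(1-\varrho)v+O(t^2),\qquad
\|w-e\|^2=\theta^2-2ta^2(14\psi+20)+O(t^2).
\]
The factor $14\psi+20$ changes sign on $[-2,0]$, so some $\psi$ gives $\|w-e\|=\theta-t^3$. For small $t$, this $(u,w)$ is a limit pair at which (\ref{region}) holds with $\mu=0$. All strictly feasible points sufficiently near it belong to $\cK$.

\medskip
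Fix $0<\varrho_1<\varrho<\varrho_2<1$, and a neighborhood of $(e,\bar w)$ in which Claims 1--3 apply with $\varrho_1\phi\le\phi^+\le\varrho_2\phi$. While a run started in $\cK$ stays in this neighborhood, the total displacement of $(u,w)$ is $O(\phi_0)$. A run that starts sufficiently near the limit pair therefore never leaves it. Then $\varrho_1^k\phi_0\le\phi_k\le\varrho_2^k\phi_0$. Claims 1 and 2 give $\log(1/\sigma_k)=\Theta(k)$, and summation gives $\log(1/\mu_k)=\Theta(k^2)$.
\end{proof}

Table \ref{summary} collects the results. Each $\Theta$ is an upper bound for every problem and a lower bound for some problem with four variables.

\begin{table}[ht]
\begin{center}
\caption{Worst-case iterations to reach $\mu\le\epsilon$ on a fixed problem, as $\epsilon\to0$}
\label{summary}
\medskip
\begin{tabular}{|l|c|c|}
\hline
 & joint selection & largest step \\ \hline
any initial point in $\cF(\theta)$ & $\Theta(\log(1/\epsilon))$ & $\Theta(\sqrt{\log(1/\epsilon)})$ \\ \hline
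unique primal and dual solutions & $O(\log\log(1/\epsilon))$ & $O(\log\log(1/\epsilon))$ \\ \hline
$\theta\le0.1$ and $\|w^0-e\|<\kappa\theta$ & $O(\log\log(1/\epsilon))$ & $O(\log\log(1/\epsilon))$ \\ \hline
\end{tabular}
\end{center}
\end{table}

\section{Conclusions}

Optimizing the step size together with the centering parameter never loses in one iteration, but it can postpone a necessary centering forever. On problem (\ref{simplex}) with $\theta\le1/2$, and from the same initial point, the joint selection can need $\Theta(\log(1/\epsilon))$ iterations where unit steps need $O(\sqrt{\log(1/\epsilon)})$. The latter bound is the exact worst case for the largest-step algorithm without a safeguard. For $\theta\le0.1$, centering the initial point removes both effects.

Two cases remain open. Our slow runs start away from the central path, and we do not know whether a central initial point suffices for quadratic convergence when $\theta$ is large, for instance $\theta=0.99$. We have also not treated the variant that replaces Yang's sufficient condition (\ref{cond}) by exact membership in $\cF(\theta)$, which differs from it when $\alpha<1$.

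\begin{thebibliography}{99}

\bibitem{wright97} Wright, S. J., Primal-Dual Interior-Point Methods, SIAM, Philadelphia (1997).

\bibitem{yang13} Yang, Y., An efficient polynomial interior-point algorithm for linear programming, arXiv:1304.3677 (2013).

\bibitem{santos19} Santos, L.-R., Villas-B\^oas, F., Oliveira, A. R. L., and Perin, C., Optimized choice of parameters in interior-point methods for linear programming, Computational Optimization and Applications, 73, 535--574 (2019).

\bibitem{nesterov24} Nesterov, Yu., Local and global convergence of greedy parabolic target-following methods for linear programming, arXiv:2412.14934 (2024).

\bibitem{mcshane94} McShane, K., Superlinearly convergent $O(\sqrt nL)$-iteration interior-point algorithms for linear programming and the monotone linear complementarity problem, SIAM Journal on Optimization, 4, 247--261 (1994).

\bibitem{bg96} Bonnans, J. F., and Gonzaga, C. C., Convergence of interior point algorithms for the monotone linear complementarity problem, Mathematics of Operations Research, 21, 1--25 (1996).

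\bibitem{gonzaga97} Gonzaga, C. C., The largest step path following algorithm for monotone linear complementarity problems, Mathematical Programming, 76, 309--332 (1997).

\bibitem{gb97} Gonzaga, C. C., and Bonnans, J. F., Fast convergence of the simplified largest step path following algorithm, Mathematical Programming, 76, 95--115 (1997).

\bibitem{mty93} Mizuno, S., Todd, M. J., and Ye, Y., On adaptive-step primal-dual interior-point algorithms for linear programming, Mathematics of Operations Research, 18, 964--981 (1993).

\bibitem{ygtz93} Ye, Y., G\"uler, O., Tapia, R. A., and Zhang, Y., A quadratically convergent $O(\sqrt nL)$-iteration algorithm for linear programming, Mathematical Programming, 59, 151--162 (1993).

\bibitem{mehrotra93} Mehrotra, S., Quadratic convergence in a primal-dual method, Mathematics of Operations Research, 18, 741--751 (1993).

\end{thebibliography}
\end{document}
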